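# Contrastive Learning for Disentangled Representations Without Knowing the Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning is known to recover latent factors up to an affine map when the distance in the loss equals the distance that generates the positive pairs, and when that distance comes from a norm or is a sum over coordinates. This paper removes both assumptions. For four contrastive losses, we prove affine identifiability when the true distance is an arbitrary unknown continuous translation-invariant one and the distance in the loss is learned along with the encoder. No differentiability, symmetry, monotonicity or triangle inequality is needed. For separable distances, we characterize exactly when the individual factors are recovered. We also bound the recovery error by a power of the excess loss and treat disconnected latent spaces. Counterexamples mark the limits of these results.

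## 1 Introduction

One explanation for the success of contrastive learning (CL) is that it inverts the process that generated the data [2]. Matthes, Han and Shen [1] proved this for four losses, nonuniform marginals and dependent latent factors. Their main theorem assumes that positive pairs are governed by a distance $d$ on the latent space that comes from a norm or is a sum of increasing functions of the coordinate differences. It also assumes that the loss uses this same $d$.

The last assumption asks for exact knowledge of a function of unobserved variables. One could learn the distance instead, but a flexible distance might compensate for a nonlinear distortion in the encoder. We show that this cannot happen. If the learned distance depends on two embeddings only through their difference, then every optimal encoder is an affine function of the latents.

Our contributions are the following:

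- We extend the main theorem of [1] to unknown continuous interactions of essentially arbitrary shape. The latent dimension and the interaction are identified as well (Theorem 1).
- For unknown separable interactions, we prove that the individual factors are identifiable if and only if at most one has a Gaussian interaction (Theorem 2).
- We prove a quantitative version for models that are only nearly optimal (Theorem 3).
- We extend the analysis to disconnected latent spaces, including the cube grid that [1] could examine only by experiment (Theorem 4).

## 2 Related Work

**Disentangled Representation Learning.** Nonlinear independent component analysis (ICA) identifies factors from temporal dependence [3] or auxiliary variables [4]. These results allow unknown conditionals, but require smoothness and independent or conditionally independent factors. Klindt et al. [5] use generalized Laplace transitions. Singer and Coifman [6] recover latent geometry from local covariances. In the same spirit, if all maps are smooth and the symmetrized interaction has a nonsingular Hessian at zero, Theorem 1 reduces to the classical rigidity of flat metrics. That argument does not reach $\sum_i|u_i|^\beta$ for any $\beta\ne2$. Approximate identifiability has been studied for other models in [7, 8, 9].

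**Contrastive Learning.** The closest work is [1], which builds on Zimmermann et al. [2]. The later results that we know of in this line keep the interaction in a prescribed parametric family. Rusak et al. [10] learn an anisotropic quadratic similarity on the sphere. González Laiz et al. [11] learn unknown dynamics under Gaussian noise, and suggest handling other noise laws by matching the similarity to their log-density. Klindt et al. [9] prove linear identifiability of a related objective for Gaussian latents. Zaliaduonis et al. [12] treat von Mises–Fisher conditionals without differentiability. To our knowledge, Theorem 1 is the first affine guarantee for these losses with a nonparametric, learned interaction. It does not cover spherical latent spaces or learned dynamics, and Section 4 shows that it would be false with the latter.

**Rigidity of Isometries.** The proof in [1] relies on Mankiewicz [13] and Wobst [14]. Surjective isometries between finite-dimensional metric linear spaces are affine [15], as are those between connected nilpotent metric Lie groups [16]. Vogt [17] treats maps of normed spaces that preserve equality of distances, and Vestfrid [18] gives local and Vogt-type results for metric linear spaces. For metrics, our Lemma 3 overlaps with this literature. It is local and needs no metric, and its proof by averaging can be made quantitative.

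## 3 Contrastive Learning for Disentangled Representations

We first describe the data and the models, and then state the results. All proofs are in Appendix A.

### 3.1 Data Generating Process

Let $\mathcal S\subseteq\mathbb R^n$ be nonempty and open, and let $g:\mathcal S\to\mathcal X\subseteq\mathbb R^m$ be a continuous bijection. We call $\varphi:\mathbb R^n\to(-\infty,\infty]$ an *interaction* if $e^{-\varphi}$ is continuous and $\varphi(0)<\infty$. A positive pair is $(g(s),g(t))$, where $s\sim p$ and

$$p(t\mid s)=\frac{Q(t)}{Z(s)}\,e^{-\varphi(t-s)},\qquad Z(s)=\int_{\mathcal S}Q(t)e^{-\varphi(t-s)}\,dt<\infty. \tag{1}$$

The latents of negative examples have density $q$. The functions $p,q,Q$ are positive and measurable on $\mathcal S$, and otherwise arbitrary. This is the model of [1] with $d(s,t)=\varphi(t-s)$. The value $+\infty$ permits conditionals with bounded support.

### 3.2 Contrastive Learning Approaches

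A *model* consists of a continuous encoder $f:\mathcal X\to\mathbb R^k$, an interaction $\psi$ on $\mathbb R^k$, and measurable real functions $\alpha,\tilde\alpha$. Its dissimilarity is

$$\delta(z,\tilde z)=\psi(\tilde z-z)+\alpha(z)+\tilde\alpha(\tilde z). \tag{2}$$

In [1], $\psi$ is fixed and equal to $\varphi$. Here it is learned. Write $h=f\circ g$ and call $r(s,t)=e^{-\delta(h(s),h(t))}$ the *score*. Let $\mathbb E_+$ average over positive pairs and $\mathbb E_-$ over $p\otimes q$. The four losses of [1] are

$$\begin{aligned}
\mathcal L_{\rm NCE}&=\mathbb E_+\log(1+1/r)+\mathbb E_-\log(1+r), &
\mathcal L_{\rm SCL}&=-2\,\mathbb E_+r+\mathbb E_-r^2,\\
\mathcal L_{\rm INCE}&=-\mathbb E\log\frac{r(s,t_0)}{\sum_{i=0}^Kr(s,t_i)}, &
\mathcal L_{\rm NWJ}&=-\mathbb E_+\log r+\mathbb E_-r.
\end{aligned}$$

In $\mathcal L_{\rm INCE}$, the pair $(s,t_0)$ is positive, $t_1,\dots,t_K$ are $K\ge1$ independent negatives, and $0/0$ is read as $0$.

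Fix any one of these losses. Let $\mathcal L^*$ be its infimum over all measurable scores, which we assume finite. The *excess loss* of a model is $\mathcal L-\mathcal L^*$, and the model is *optimal* if this is zero. If $g^{-1}$ is continuous, the model $f=g^{-1}$, $\psi=\varphi$, $\alpha=\log Z$, $\tilde\alpha=\log(q/Q)$ is optimal. The optimal models are then exactly the global minimizers, as under the universal approximation assumption of [1].

### 3.3 Identifiability

Define the symmetrized interactions

$$\Phi(u)=\varphi(u)+\varphi(-u)-2\varphi(0),\qquad \Psi(z)=\psi(z)+\psi(-z)-2\psi(0).$$

**Theorem 1 (Weak identifiability).** *Let $\mathcal S$ be connected and let the data follow Eq. (1). Suppose that one of the following holds:*

*(i) $0$ is an isolated zero of $\Phi$;*

*(ii) $\mathcal S=\mathbb R^n$ and $\varphi(u)\to\infty$ as $|u|\to\infty$.*

*Then every optimal model with $k\le n$ has $k=n$ and $h(s)=As+b$ with $A$ invertible. If $\varphi$ is finite, there are also $c\in\mathbb R^n$ and $c_0\in\mathbb R$ such that*

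$$\psi(Au)=\varphi(u)+c\cdot u+c_0\qquad\text{for all }u\in\mathcal S-\mathcal S. \tag{3}$$

Neither condition restricts the learned $\psi$. Condition (i) holds whenever $\varphi$ has a strict local minimum at $0$, and hence for every continuous translation-invariant distance. Taking $\psi=\varphi$ recovers both cases of [1, Theorem 1] for continuous $d$. Condition (ii) covers every continuous noise density that is positive at $0$ and vanishes at infinity, including skewed, multimodal, flat-topped and compactly supported ones.

The theorem also identifies $n$ as the smallest output dimension at which $\mathcal L^*$ is attained. The affine term in Eq. (3) is unavoidable, since $\alpha$ and $\tilde\alpha$ can absorb it.

The proof starts from the identity $\Psi(h(t)-h(s))=\Phi(t-s)$. This forces $h$ to scale volume by a constant. It follows that, for a suitable random displacement $U$, the increment $h(s+U)-h(s)$ has mean and second moment independent of $s$. Only affine maps have this property.

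We turn to the individual factors. When $\varphi(u)=\sum_i\varphi_i(u_i)$, call factor $i$ *Gaussian* if $\varphi_i$ is a polynomial of degree at most two on the interval $I_i=\{t_i-s_i:s,t\in\mathcal S\}$.

**Theorem 2 (Strong identifiability).** *In Theorem 1, let $\varphi(u)=\sum_i\varphi_i(u_i)$ and $\psi(z)=\sum_j\psi_j(z_j)$ with continuous real summands. Then each non-Gaussian factor $s_i$ enters exactly one coordinate of $h$, and that coordinate depends on no other factor. If at most one factor is Gaussian, $A$ is a generalized permutation matrix. If two are Gaussian, some optimal model with separable $\psi$ mixes them.*

Theorem 2 of [1] is the case $\psi_i=\varphi_i=|\cdot/\sigma_i|^\beta$ with a known common exponent $\beta\ne2$. Here each factor may have its own unknown shape. The criterion mirrors the Darmois–Skitovich criterion of linear ICA [19], although our factors may be dependent.

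The next theorem concerns models that are not exactly optimal. It does not assume that the encoder is injective.

**Theorem 3 (Approximate identifiability).** *Let $\mathcal S$ be bounded and connected, $\mathcal S_0\subset\mathcal S$ compact, and $k=n$. Let $0<\theta\le1$, $\beta\ge\theta$ and $L\ge1$. Assume that*

*(a) $p,q,Q$ take values in $[1/L,L]$, and $|\delta(h(s),h(t))|\le L$ on $\mathcal S^2$;*

*(b) $|\varphi(u)|\le L$ and $\Phi(u)\ge|u|^\beta/L$ on $\mathcal S-\mathcal S$;*

*(c) $h$ is $L$-Lipschitz, and $\varphi,\psi$ are $\theta$-Hölder with constant $L$ on $\{|u|\le L\operatorname{diam}\mathcal S\}$.*

*If the excess loss is $\varepsilon$, there is an affine map $T$ with*

$$\int_{\mathcal S_0}|T(h(s))-s|^2\,ds\le C\varepsilon^\gamma,\qquad \gamma=\frac{\theta}{2(n+\theta)}\cdot\frac{\theta^2}{\theta(\beta+\theta)+n(\beta-\theta)}.$$

*The constant $C$ depends only on $\mathcal S,\mathcal S_0,L,\theta,\beta,K$.*

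The left side is the error of a linear probe, the quantity behind the $R^2$ scores in [1, 2]. For a Laplace conditional and a Lipschitz $\psi$, the exponent is $\gamma=1/(4n+4)$.

Finally, we drop connectedness. For finite $\varphi$, call two components $\mathcal S_1,\mathcal S_2$ of $\mathcal S$ *linked* if there is no $v\ne0$ for which the distributional derivative $\partial_v\Phi$ vanishes on $\mathcal S_2-\mathcal S_1$.

**Theorem 4 (Disconnected latent spaces).** *Let $\mathcal S$ be any nonempty open set, let $\varphi$ be finite and satisfy (i), and consider an optimal model with $k=n$.*

*(a) On each component, $h$ is affine with invertible linear part. Linked components have the same linear part.*

*(b) Let $\psi(u)=\varphi(u)=\sum_i|u_i/\sigma_i|^\beta$ with $\beta,\sigma_i>0$. If $\beta\ne1$, or if $\mathcal S$ is a cube grid $\{s:a<|s_i|<1\ \forall i\}$ with $0<a<1$, then $h$ is a single affine map on all of $\mathcal S$. If moreover $\beta\ne2$, its linear part is a generalized permutation matrix.*

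## 4 Investigation of Limitations

Each example below drops one hypothesis. In all of them, $g$ is the identity and $p,q,Q$ are constant. The encoders are injective, so $\alpha$ and $\tilde\alpha$ can absorb any function of $s$ alone or of $t$ alone. The models are therefore optimal.

**The condition on $\Phi$.** On $\mathcal S=(0,1)^5$, let

$$P(u)=u_2^2u_3-2u_1u_2u_4+u_1^2u_5,\qquad \psi=\varphi=u_1^2+u_2^2+P^2.$$

Here $P$ is, up to a linear change of variables, the classical Perazzo cubic with vanishing Hessian [20]. Take $h(s)=s+(0,0,s_1^2,s_1s_2,s_2^2)$. With $u=t-s$ and $y=(s+t)/2$,

$$h(t)-h(s)=u+(0,\,0,\,2y_1u_1,\,y_1u_2+y_2u_1,\,2y_2u_2).$$

Substitution gives $\varphi(h(t)-h(s))=\varphi(t-s)$, although $h$ is not affine. Yet $\varphi$ is even and nonnegative, and $\partial_v\varphi=2v_1u_1+2v_2u_2+2P\,\partial_vP$ is nonconstant for every $v\ne0$. So it is not enough that the interaction is known and depends on every direction.

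**The shared encoder.** Let $\mathcal S=(0,1)$ and $\varphi(u)=e^u-u$, which satisfies (i). Encode the first view by $-e^{-s}$ and the second by $e^t$, and take $\psi(z)=z^2/2$. Then $\psi(e^t+e^{-s})-\varphi(t-s)$ is a function of $s$ plus a function of $t$. Theorem 1 therefore fails for two separate encoders. It also fails for one encoder followed by a learned predictor, here $z\mapsto-1/z$.

**The output dimension.** Let $\mathcal S=(0,1)$ and $\varphi(u)=|u|$. Take $h(s)=(\cos s,\sin s)$ and $\psi(z)=2\arcsin\min(|z|/2,1)$. This model with $k=2$ is optimal, but $s$ is not an affine function of $h(s)$.

**Connectedness.** On $(0,1)^2\cup(2,3)^2$, swapping the coordinates of the second square preserves all $\ell_1$ distances. The exception $\beta=1$ in Theorem 4 is thus necessary.

We report no experiments, and our results do not say whether training reaches a small excess loss. We do not claim that the exponent in Theorem 3 is sharp.

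## 5 Conclusion

Contrastive learning does not need to be given the latent distance. For a shared encoder of the right dimension, translation invariance of the learned interaction suffices to recover the latents up to an affine map, and recovery is stable under a small excess loss. Separability then identifies every non-Gaussian factor. Sharp rates, and a classification of the identifiable interactions beyond conditions (i) and (ii), remain open.

## A Proofs of the Theorems

We write $B_\rho$ for the open Euclidean ball of radius $\rho$ about $0$, $x_+=\max(x,0)$, and

$$\Delta_s(u)=h(s+u)-h(s).$$

The first lemma adapts Lemmas 1 and 2 of [1]. The form of the optimal score is known (see [21] for InfoNCE), and the idea of symmetrizing against the diagonal is from [1].

**Lemma 1.** *For an optimal model, put $\kappa(s,t)=e^{-\varphi(t-s)}$ and $\hat\kappa(s,t)=e^{-\psi(h(t)-h(s))}$. For all $s,t,s',t'\in\mathcal S$,*

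$$\hat\kappa(s,t)\hat\kappa(s',t')\kappa(s,t')\kappa(s',t)=\kappa(s,t)\kappa(s',t')\hat\kappa(s,t')\hat\kappa(s',t), \tag{S1}$$

*and in particular*

$$\Psi(h(t)-h(s))=\Phi(t-s). \tag{S2}$$

*Proof.* Let $r^*(s,t)=p(t\mid s)/q(t)$. The NCE, SCL and NWJ losses are the integrals against $p\otimes q$ of

$$r^*\log(1+1/r)+\log(1+r),\qquad r^2-2r^*r,\qquad r-r^*\log r.$$

Their derivatives in $r$ are

$$\frac{r-r^*}{r(1+r)},\qquad 2(r-r^*),\qquad \frac{r-r^*}{r}. \tag{S3}$$

Each integrand is thus uniquely minimized at $r=r^*$, and optimality gives $r=r^*$ almost everywhere.

For InfoNCE, place the positive example at a uniformly random index. The tuple $(s,t_0,\dots,t_K)$ then has density $p(s)\prod_jq(t_j)\cdot\sum_ir^*(s,t_i)/(K+1)$. The posterior of the index is $\pi_i^*\propto r^*(s,t_i)$. The loss is the cross-entropy of the prediction $\pi_i\propto r(s,t_i)$, so

$$\mathcal L-\mathcal L^*=\mathbb E\,\mathrm{KL}(\pi^*\|\pi). \tag{S4}$$

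At an optimum, $r>0$ almost everywhere on $\{r^*>0\}$, and $r(s,t_0)r^*(s,t_1)=r(s,t_1)r^*(s,t_0)$ almost everywhere. Hence $r(s,t)=c(s)r^*(s,t)$ almost everywhere, with $0<c(s)<\infty$.

In all four cases, $\hat\kappa(s,t)=a(s)b(t)\kappa(s,t)$ almost everywhere for some positive functions $a,b$. This gives (S1) almost everywhere, and then everywhere by continuity. Taking $(s',t')=(t,s)$ gives (S2). ∎

The next lemma rests on a finite-difference version of Bochner's identity.

**Lemma 2.** *Let $h:\overline{B}_{2\rho}\to\mathbb R^n$ be continuous. Let $U$ have a density on $B_\rho$ that is at least $\lambda>0$ on some $B_\tau$ with $\tau\le\rho$. Put*

$$M_1(s)=\mathbb E\,\Delta_s(U),\qquad M_2(s)=\mathbb E\,|\Delta_s(U)|^2.$$

*If $|M_i(s)-M_i(0)|\le\zeta$ for $i=1,2$ and all $s\in B_\rho$, then there are $A,b$ with*

$$\int_{B_\tau}|h(s)-As-b|^2ds\le C\zeta.$$

*Here $C$ depends only on $n,\tau,\lambda$ and a bound for $|\Delta_0|$ on $B_\rho$.*

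*Proof.* Let $V$ be an independent copy of $U$, and set

$$R(u,v)=h(u+v)-h(u)-h(v)+h(0)=\Delta_u(v)-\Delta_0(v)=\Delta_v(u)-\Delta_0(u).$$

Using both of the last two expressions,

$$|R(u,v)|^2=|\Delta_u(v)|^2-|\Delta_0(v)|^2-2\langle\Delta_0(v),\Delta_v(u)-\Delta_0(u)\rangle.$$

Taking expectations gives

$$\mathbb E|R(U,V)|^2=\mathbb E[M_2(U)-M_2(0)]-2\,\mathbb E\langle\Delta_0(V),M_1(V)-M_1(0)\rangle\le C\zeta.$$

Hence $\iint_{B_\tau\times B_\tau}|R|^2\le C\zeta$.

Fix a smooth probability density $\chi$ with compact support in $B_\tau$. The function $H(u)=\int h(u+v)\chi(v)\,dv$ is smooth on $B_\tau$ and satisfies

$$\begin{aligned}
H(u)-h(u)-H(0)+h(0)&=\int R(u,v)\chi(v)\,dv,\\
\partial_iH(u)-\partial_iH(0)&=-\int R(u,v)\,\partial_i\chi(v)\,dv.
\end{aligned}$$

By Cauchy–Schwarz, both left sides have squared $L^2(B_\tau)$ norm at most $C\zeta$. The second bound and Poincaré's inequality put $H$ within squared distance $C\zeta$ of an affine map. The first bound transfers this to $h$. ∎

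**Lemma 3.** *Let $\Phi$ and $\Psi$ be interactions on $\mathbb R^n$ and $\mathbb R^k$ that vanish at $0$, where $k\le n$, and let $0$ be an isolated zero of $\Phi$. If a continuous map $h:\mathcal S\to\mathbb R^k$ satisfies (S2), then $k=n$, and on each component of $\mathcal S$ the map $h$ is affine with invertible linear part.*

*Proof.* Replacing $\Phi,\Psi$ by their absolute values, we may assume that both are nonnegative. A locally affine map on a connected open set is affine, so it suffices to work near one point, which we take to be $0$.

Choose $\rho$ such that $\overline B_{4\rho}\subset\mathcal S$ and $0<\Phi(u)<\infty$ for $0<|u|\le8\rho$. By (S2), $h$ is injective on $B_{4\rho}$. By invariance of domain, $k=n$ and $h$ maps $B_{4\rho}$ homeomorphically onto an open set. Fix $0<\ell_0<\min_{|u|=\rho}\Phi(u)$ and let $W=\{\Psi\le\ell_0\}$.

**Part 1 (The set $W\cap\Delta_s(B_\rho)$ is the same for all $s\in B_{3\rho}$).** Fix $z\in W$ and consider the set of $s\in B_{3\rho}$ with $z\in\Delta_s(B_\rho)$. It is open, because $h^{-1}(h(s)+z)-s$ is defined and continuous near each of its points. It is also closed in $B_{3\rho}$. Indeed, at a limit point $s$, compactness gives $z=\Delta_s(u)$ with $|u|\le\rho$, and $\Phi(u)=\Psi(z)\le\ell_0$ excludes $|u|=\rho$. So the set is empty or all of $B_{3\rho}$.

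Define the finite Borel measure $\mu(E)=\operatorname{vol}h(E)$ on $B_{4\rho}$. For every continuous $w$ that vanishes outside $W$, we conclude that

$$\int_{s+B_\rho}w(h(t)-h(s))\,d\mu(t)=\int_{\Delta_s(B_\rho)}w(z)\,dz\quad\text{is independent of }s\in B_{3\rho}. \tag{S5}$$

**Part 2 (The map $h$ scales volume by a constant).** We argue as in the uniqueness theorem for uniformly distributed measures [22]. For $0<\ell\le\ell_0$, define the probability density

$$\nu_\ell=\frac{(\ell-\Phi)_+\mathbf 1_{B_\rho}}{m_\ell},\qquad m_\ell=\int_{B_\rho}(\ell-\Phi)_+>0. \tag{S6}$$

By (S2), and by (S5) with $w=(\ell-\Psi)_+$, the integral $\int\nu_\ell(t-s)\,d\mu(t)$ equals a constant $j_\ell$ for $s\in B_{3\rho}$. The supports of $\nu_\ell$ shrink to $\{0\}$ as $\ell\to0$. For continuous $G$ with compact support in $B_{3\rho}$, Fubini's theorem therefore gives

$$j_\ell\int G=\int(G*\nu_\ell)\,d\mu\longrightarrow\int G\,d\mu.$$

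Thus $j_\ell$ has a limit $j$, and $\mu=j\cdot\operatorname{vol}$ on $B_{3\rho}$. Since $h$ is open, $j>0$.

**Part 3 (The moments are constant).** Apply (S5) to $w=(\ell_0-\Psi)_+P$, where $P(z)$ is a coordinate $z_i$ or $|z|^2$. For $s\in B_\rho$, the left side equals

$$j\,m_{\ell_0}\int\nu_{\ell_0}(u)P(\Delta_s(u))\,du.$$

So $M_1$ and $M_2$ are constant on $B_\rho$ for $U\sim\nu_{\ell_0}$. By Lemma 2 with $\zeta=0$, the map $h$ is affine near $0$. Its linear part is invertible because $h$ is injective there. ∎

### Proof of Theorem 1

Under (i), Lemmas 1 and 3 give $k=n$ and $h(s)=As+b$ with $A$ invertible.

Assume (ii), so that $\Phi\to\infty$ at infinity. If $h(s)=h(s')$, then (S2) shows that $\Phi$ has period $s-s'$. Since $\Phi(0)=0$, this forces $s=s'$. Hence $h$ is injective, $k=n$, and $h$ is open.

Choose $\rho,\tau>0$ with $\Phi>1$ on $\partial B_\rho$ and $\Psi\le1$ on $B_\tau$. By (S2), the ball $h(s)+B_\tau$ misses $h(s+\partial B_\rho)$, which contains the boundary of the open set $h(s+B_\rho)$. The ball is connected and its center lies in that open set, so all of it does. As $\tau$ does not depend on $s$, the map $h$ is onto. It is thus a homeomorphism of $\mathbb R^n$, and (S2) gives $\Psi\to\infty$ at infinity.

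Now define

$$\Phi'(u)=\sup_v\big|e^{-\Phi(v+u)}-e^{-\Phi(v)}\big|,$$

and define $\Psi'$ in the same way from $\Psi$. Both are continuous, because $e^{-\Phi}$ and $e^{-\Psi}$ are uniformly continuous. Also $\Phi'(u)>0$ for $u\ne0$, because $\Phi$ has no nonzero period. By surjectivity and (S2),

$$\Psi'(h(t)-h(s))=\sup_x\big|e^{-\Psi(h(x)-h(s))}-e^{-\Psi(h(x)-h(t))}\big|=\Phi'(t-s).$$

Lemma 3, applied to $\Phi'$ and $\Psi'$, shows that $h$ is affine and invertible.

Finally, let $\varphi$ be finite. By (S2), the function $\omega(u)=\psi(Au)-\varphi(u)-\psi(0)+\varphi(0)$ is finite and continuous on $\mathcal S-\mathcal S$. Fix $s_0\in\mathcal S$. Eq. (S1) with $s'=t'=s_0$ gives

$$\omega(t-s)=\omega(t-s_0)+\omega(s_0-s).$$

Put $a(t)=\omega(t-s_0)$. The case $t=s$ shows that $\omega(s_0-s)=-a(s)$, so $\omega(t-s)=a(t)-a(s)$. Hence $\omega$ is additive near $0$, and by continuity $\omega(u)=c\cdot u$ there. Then $a$ has gradient $c$ throughout the connected set $\mathcal S$, which proves Eq. (3). ∎

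### Proof of Theorem 2

On the open set $\Omega=\mathcal S-\mathcal S$, consider the distributions $F_j=\psi_j''((Au)_j)$ and $G_i=\varphi_i''(u_i)$. Taking Hessians in Eq. (3) gives $A^{\mathsf T}\operatorname{diag}(F_j)A=\operatorname{diag}(G_i)$. With $A=(a_{ji})$ and $A^{-\mathsf T}=(c_{ji})$, this reads

$$a_{ji}F_j=c_{ji}G_i\qquad\text{for all }i,j. \tag{S7}$$

No $F_j$ is zero. Otherwise $\psi_j$ would be affine on the interval $\{(Au)_j:u\in\Omega\}$. Then $\Phi(\lambda A^{-1}e_j)=\Psi(\lambda e_j)=0$ whenever $\lambda A^{-1}e_j\in\Omega$, which contradicts each of (i) and (ii).

Let factor $i$ be non-Gaussian, and choose $j$ with $c_{ji}\ne0$. If row $j$ of $A$ were not a multiple of $e_i$, there would be a vector $v$ with $(Av)_j=0$ and $v_i\ne0$. Applying $\partial_v$ to (S7) would give $\varphi_i'''=0$ on $I_i$, a contradiction. So row $j$ is a multiple of $e_i$. Since $A$ is invertible, no other row is, and hence $c_{li}=0$ for all $l\ne j$. Then (S7) and $F_l\ne0$ give $a_{li}=0$ for $l\ne j$. This proves the first claim.

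If at least $n-1$ factors are non-Gaussian, at most one row and one column remain, so $A$ is a generalized permutation matrix.

Suppose that factors $1$ and $2$ are Gaussian, with quadratic coefficients $c_1,c_2$. Either of (i) and (ii) forces $c_1c_2>0$. Let $O$ be a linear map that fixes the other coordinates and rotates $(\sqrt{|c_1|}\,u_1,\sqrt{|c_2|}\,u_2)$ by $\pi/4$. The encoder $OA^{-1}(f-b)$ maps $g(s)$ to $Os$. Take $\psi_i(z)=c_iz^2$ for $i=1,2$ and $\psi_i=\varphi_i$ otherwise. Then $\psi(Ou)-\varphi(u)$ is affine on $\Omega$, so suitable $\alpha,\tilde\alpha$ give $r=r^*$. This model is optimal and mixes the two factors. ∎

### Proof of Theorem 3

We follow the proof of Lemma 3, with the Brouwer degree in place of injectivity. We use three standard facts [23] about a continuous map $F:\overline B_\rho\to\mathbb R^n$.

- **(D1)** The degree $\deg(F,B_\rho,z)$ is locally constant in $z\notin F(\partial B_\rho)$. It is invariant under homotopies whose boundary values avoid $z$.
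- **(D2)** If $F$ is odd and $0\notin F(\partial B_\rho)$, then $\deg(F,B_\rho,0)$ is odd (Borsuk's theorem).
- **(D3)** If $F$ is Lipschitz and $w$ is continuous and vanishes on $F(\partial B_\rho)$, then $\int_{B_\rho}w(F)\det DF=\int w(z)\deg(F,B_\rho,z)\,dz$.

The case $\varepsilon=0$ is Theorem 1. If $\varepsilon$ exceeds a fixed constant, a constant $T$ suffices. So assume that $\varepsilon>0$ is small.

Fix a point of $\mathcal S$, translate it to $0$, and choose $\rho$ with $\overline B_{4\rho}\subset\mathcal S$. The constants $c,C>0$ and the smallness threshold for $\varepsilon$ may depend on $\rho$ and on the quantities listed in the theorem, but not on the model. Only finitely many such balls will be used.

**Part 1 (An approximate form of (S2)).** By (a) and (b), $r$ and $r^*$ lie in $[c,C]$. Put $e=\log(r^*/r)$. We claim that, for some function $a$,

$$\iint_{\mathcal S^2}|e(s,t)-a(s)|^2\,ds\,dt\le C\varepsilon.$$

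For NCE, SCL and NWJ, this follows from (S3) with $a=0$. For InfoNCE, all $\pi_i,\pi_i^*$ are bounded below, so Pinsker's inequality gives

$$|e(s,t_0)-e(s,t_1)|^2\le C|\pi-\pi^*|^2\le C\,\mathrm{KL}(\pi^*\|\pi).$$

The density of the tuples is also bounded below. The claim then follows from (S4) and Jensen's inequality, with $a(s)$ the average of $e(s,\cdot)$.

On $B_{4\rho}\times B_{4\rho}$, let $\Pi$ subtract from a function its two partial averages and add back its total average. This is an orthogonal projection in $L^2$ that annihilates functions of $s$ alone and of $t$ alone. Let

$$e_0(s,t)=\psi(h(t)-h(s))-\varphi(t-s).$$

Then $\Pi e_0=\Pi(e-a)$ is bounded, is $\theta$-Hölder with constant $C$, and has squared $L^2$ norm at most $C\varepsilon$. If $M=\sup|\Pi e_0|$, then $|\Pi e_0|\ge M/2$ on a set of volume at least $cM^{2n/\theta}$. Hence $M^{2+2n/\theta}\le C\varepsilon$.

The combination $e_0(s,t)+e_0(t,s)-e_0(s,s)-e_0(t,t)$ is unchanged when $e_0$ is replaced by $\Pi e_0$. Therefore

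$$|\Psi(h(t)-h(s))-\Phi(t-s)|\le\eta:=C\varepsilon^{\theta/(2n+2\theta)}\qquad(s,t\in B_{4\rho}). \tag{S8}$$

**Part 2 (A substitute for (S5)).** Let $\ell_0=\rho^\beta/(2L)$ and $W=\{\Psi\le\ell_0\}$, and assume $\eta<\min(\ell_0,1)$. By (b) and (S8),

$$h(t)-h(s)\notin W\quad\text{whenever }s,t\in B_{4\rho}\text{ and }|t-s|=\rho. \tag{S9}$$

By (D1), for $z\in W$ the degree $N(z)=\deg(\Delta_s,B_\rho,z)$ does not depend on $s\in B_{3\rho}$. Let $J=\det Dh$, so that $|J|\le L^n$ almost everywhere. For continuous $w$ vanishing outside $W$, (D3) gives

$$\int_{B_\rho}w(\Delta_s(u))J(s+u)\,du=\int wN\qquad(s\in B_{3\rho}). \tag{S10}$$

By (c), there is $\tau\in(0,\rho]$, independent of the model, with $|\Phi|,|\Psi|\le\ell_0/2$ on $B_\tau$. By (D1), $N$ is constant on $B_\tau$. The maps

$$u\mapsto h((1-\lambda)u)-h(-\lambda u),\qquad 0\le\lambda\le\tfrac12,$$

join $\Delta_0$ to an odd map, and by (S9) they avoid $0$ on $\partial B_\rho$. By (D2), $|N|\ge1$ on $B_\tau$.

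**Part 3 (The Jacobian is nearly constant on average).** Let $\eta\le\ell\le\ell_0$, and define $\nu_\ell,m_\ell$ by (S6). On $B_\rho$ we have $|u|^\beta/L\le\Phi(u)\le2L|u|^\theta$. So $m_\ell\ge c\,\ell^{1+n/\theta}$, and $\nu_\ell$ is supported in $\{|u|\le(L\ell)^{1/\beta}\}$.

By (S8), the functions $(\ell-\Psi(\Delta_s(u)))_+$ and $(\ell-\Phi(u))_+$ differ by at most $\eta$ on $B_\rho$. They agree outside $\{u\in B_\rho:\Phi(u)\le2\ell\}$, a set of volume at most $C\ell^{n/\beta}$. Thus (S10) yields a number $j$ with

$$\Big|\int\nu_\ell(u)J(s+u)\,du-j\Big|\le C\eta\,\ell^{\,n/\beta-1-n/\theta}\qquad(s\in B_{3\rho}).$$

Choose $\ell$ by $\ell^{\,1+\theta/\beta+n/\theta-n/\beta}=\eta$, and put $\zeta=\ell^{\theta/\beta}$. Since $\beta\ge\theta$, we have $\eta\le\ell\le\zeta$, and $\ell\le\ell_0$ for small $\varepsilon$. The right side above becomes $C\zeta$, and $\zeta\le C\varepsilon^\gamma$.

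Let $G$ be $\theta$-Hölder on $\mathbb R^n$ with constant $C$, and zero outside $B_{3\rho}$. Then $|G-G*\nu_\ell|\le C\zeta$. Fubini's theorem and the last estimate give $|\int(G*\nu_\ell)J-j\int G|\le C\zeta$. Hence

$$\Big|\int GJ-j\int G\Big|\le C\zeta. \tag{S11}$$

Apply this to $G=(w\circ\Delta_0)\mathbf 1_{B_\rho}$ with $w(z)=(\tau-|z|)_+$. This function is Lipschitz, since it vanishes on $\partial B_\rho$ by (S9). By (S10), $|\int GJ|\ge\int w\ge c$, while $0\le\int G\le C$. So $|j|\ge c$ for small $\varepsilon$.

**Part 4 (The moments are nearly constant).** Let $P(z)$ be $z_i$ or $|z|^2$. For $s\in B_\rho$, put

$$G_s(t)=\nu_{\ell_0}(t-s)\,P(h(t)-h(s)).$$

By (S8), and by (S10) with $w=(\ell_0-\Psi)_+P$, the integral $\int G_sJ$ is within $C\eta$ of a number independent of $s$. The function $G_s$ is admissible in (S11), and $|j|\ge c$. So $\int G_s$ varies by at most $C\zeta$ over $s\in B_\rho$. Since $\nu_{\ell_0}\ge c$ on $B_\tau$, Lemma 2 gives $A,b$ with

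$$\int_{B_\tau}|h(s)-As-b|^2ds\le C\zeta. \tag{S12}$$

Let $|u|=\tau/2$. For $s\in B_{\tau/2}$,

$$2L|\Delta_s(u)|^\theta\ge\Psi(\Delta_s(u))\ge(\tau/2)^\beta/L-\eta,$$

so $|\Delta_s(u)|\ge c$. On the other hand, (S12) gives $\int_{B_{\tau/2}}|\Delta_s(u)-Au|^2ds\le C\zeta$. For small $\varepsilon$ it follows that $|Au|\ge c$ for all such $u$. Thus $A$ is invertible and $\|A^{-1}\|\le C$.

**Part 5 (Gluing).** The set $\mathcal S_0$ lies in a compact connected subset of $\mathcal S$. It can therefore be covered by finitely many of the balls in (S12), chosen independently of the model and with connected union. When two of these balls overlap, their affine maps differ by at most $C\zeta^{1/2}$ in $L^2$ of the overlap. All norms on the space of affine maps are equivalent, so the same bound holds in $L^2(\mathcal S)$. Hence (S12) holds over $\mathcal S_0$ with the pair $A,b$ of any one ball. Taking $T(z)=A^{-1}(z-b)$ completes the proof. ∎

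### Proof of Theorem 4

**(a)** The first claim follows from Lemmas 1 and 3. Write $h(s)=A_is+b_i$ on $\mathcal S_i$ for $i=1,2$. For $s\in\mathcal S_1$ and $t\in\mathcal S_2$, Eq. (S2) reads

$$\Psi(A_2t+b_2-A_1s-b_1)=\Phi(t-s).$$

For any $v$ and small $\lambda$, replacing $(s,t)$ by $(s+\lambda A_1^{-1}A_2v,\ t+\lambda v)$ leaves the left side unchanged. So on $\mathcal S_2-\mathcal S_1$, the function $\Phi$ is locally constant in the direction $(I-A_1^{-1}A_2)v$. If the components are linked, this vector is zero for every $v$, and $A_1=A_2$.

**(b)** Here $\Phi=\Psi=2\varphi$. Suppose that two components have the same linear part $A$. Then $\varphi(Au)=\varphi(u)$ near $0$, and hence everywhere by homogeneity. With $w=A^{-1}(b_2-b_1)$, Eq. (S2) becomes

$$\varphi(u+w)=\varphi(u)\qquad(u\in\mathcal S_2-\mathcal S_1). \tag{S13}$$

Let $\beta\ne1$. Off the coordinate hyperplanes, $\partial_i\varphi(u)=\beta\sigma_i^{-\beta}\operatorname{sgn}(u_i)|u_i|^{\beta-1}$, which is an injective function of $u_i\ne0$. So for $v\ne0$, the derivative $\partial_v\varphi$ vanishes on no nonempty open set, and any two components are linked. Differentiating (S13) at a point where all $u_i$ and $u_i+w_i$ are nonzero gives $w=0$.

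Let $\beta=1$ and let $\mathcal S$ be a cube grid. Take two cubes that differ only in the sign of coordinate $l$, with that sign positive on $\mathcal S_2$. On the box $\mathcal S_2-\mathcal S_1$ we have $u_l>0$, while every other $u_i$ ranges over an interval around $0$. Thus $\partial_v\varphi$ takes all the values $v_l/\sigma_l+\sum_{i\ne l}\pm v_i/\sigma_i$. These vanish together only if $v=0$, so the cubes are linked.

For $i\ne l$, Eq. (S13) makes $|u_i+w_i|-|u_i|$ constant near $u_i=0$, which forces $w_i=0$. Then $|u_l+w_l|=|u_l|$ on an interval, so $w_l=0$. Any two cubes are joined by a chain of such pairs.

In both cases $h$ is a single affine map. If $\beta\ne2$, no factor is Gaussian. The argument for Theorem 2, applied to the identity $\varphi(Au)=\varphi(u)$, then shows that $A$ is a generalized permutation matrix. ∎
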